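\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{fullpage,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{question}[theorem]{Question}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\e}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sch}{\mathsf{S}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\kk}{\mathsf{k}}
\DeclareMathOperator{\tr}{tr}

\title{Impossibility of $\e$-isometric dimension reduction for incompressible subsets of noncommutative $L_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix $p\in(1,\infty)$ with $p\neq2$. For every $n\in\N$ we construct a set of at most $n$ matrices of operator norm at most one, metrized by the normalized Schatten $p$-norm, such that every embedding of it into the Schatten class $\Sch_p$ with additive error $\e$ spans a space of dimension at least
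$$(1-C\e^c)\,n-C\sqrt n.$$
Here $c,C>0$ depend only on $p$. For $p=1$ and $\e$ below a universal constant, we obtain a lower bound of order $n/(\log n)^2$. The embeddings may be nonlinear and may use matrices of any size. Thus the logarithmic dimension reduction theorem of Eskenazis for incompressible subsets of $L_p(\mu)$ has no noncommutative counterpart for finite $p\neq2$. The same lower bounds hold for embeddings with distortion $1+\e$. The proof extracts from the distances a group of approximate sign changes of the embedded points, and shows by duality that these leave little room for linear dependence.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Dimension reduction with additive error}
Let $(\mathcal M,d_{\mathcal M})$ be a metric space and let $E$ be a normed space. We call $f:\mathcal M\to E$ an \emph{$\e$-isometric embedding} when
\begin{equation}
\forall\ x,y\in\mathcal M,\qquad \big|\|f(x)-f(y)\|_E-d_{\mathcal M}(x,y)\big|\leq\e.
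\end{equation}
If $\mathcal M$ has diameter at most $2$, then any embedding with bi-Lipschitz distortion $1+\e$ becomes $2\e$-isometric after rescaling. Lower bounds for additive error therefore imply lower bounds for small distortion.

The dimension reduction problem asks for the least dimension of a subspace of $E$ that holds an approximate copy of a given $n$-point subset of $E$ (see \cite{Nao18}). Dimension $n-1$ always suffices. In Hilbert space, Johnson and Lindenstrauss \cite{JL84} achieved distortion $1+\e$ in dimension $O(\e^{-2}\log n)$. In $\ell_1$, bounded distortion can require a power of $n$, by a theorem of Brinkman and Charikar \cite{BC05}. For $1<p<\infty$, the recent preprint \cite{Ope26} obtains dimension $n^{o(1)}$ in $\ell_p$ for every fixed distortion larger than $1$, while Naor and Ren \cite{NR26} rule out dimension $O(\log n)$ for $p>2$.

Better bounds are available if small distances may be neglected. Bartal and Gottlieb \cite{BG16} preserve a bounded range of distances in $\ell_p$, $1\leq p\leq2$, in logarithmic dimension. Our starting point is a theorem of Eskenazis \cite{Esk21}, which covers all $p\in[1,\infty)$. For a probability measure $\mu$, he calls $x_1,\ldots,x_n\in L_p(\mu)$ \emph{$K$-incompressible} if $\|\max_i|x_i|\|_{L_p(\mu)}\leq K$. He proves that the $p$-th powers of the distances in such a set are realized up to an additive error $\e$ in $\ell_p^d$, where
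\begin{equation}\label{eq:esk}
d\leq \frac{32e^2(2K)^{2p}\log n}{\e^2}.
\end{equation}

\subsection{Incompressible sets of matrices}
Let $\Sch_p$ be the Schatten class on complex $\ell_2$, with $\|A\|_p=(\tr|A|^p)^{1/p}$ and $|A|=(A^*A)^{1/2}$. The operator norm is denoted by $\|\cdot\|_\infty$. We write $L_p(\M_N)$ for the $N\times N$ matrices with the norm $\|x\|_{L_p}=N^{-1/p}\|x\|_p$. This is the $L_p$-space of the normalized trace, and it is isometric to a subspace of $\Sch_p$. The usual substitute for $\|\max_i|x_i|\|_{L_p}$ in this setting is Pisier's norm \cite{Pis98}
\begin{equation}
\inf\big\{\|a\|_{L_{2p}}\|b\|_{L_{2p}}:\ x_i=au_ib\ \mbox{ with }\ \|u_i\|_\infty\leq1\ \mbox{ for all }i\big\}.
\end{equation}
We only need the fact that sets of contractions are $1$-incompressible in this sense.

\begin{question}\label{q:main}
Does every $1$-incompressible $n$-point subset of $L_p(\M_N)$ embed $\e$-isometrically into a subspace of $\Sch_p$ of dimension $O_{p,\e}(\log n)$, or at least $n^{o(1)}$?
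\end{question}

For a finite metric space $\cS$, let $\kk_p(\cS,\e)$ be the least dimension of a linear subspace of $\Sch_p$ into which $\cS$ embeds $\e$-isometrically. The answer to Question \ref{q:main} is positive for $p=2$ by \cite{JL84}. For all other $p\in(1,\infty)$ and small $\e$, it turns out that one cannot even halve the trivial bound $n-1$.

\begin{theorem}[Incompressible sets of almost full dimension]\label{thm:main}
For every $p\in(1,\infty)\setminus\{2\}$ there are $c,C\in(0,\infty)$ with the following property. For every $n\in\N$ there is a set $\cS$ of at most $n$ contractions in some $L_p(\M_N)$ such that
\begin{equation}\label{eq:main}
\forall\ \e\in(0,1),\qquad \kk_p(\cS,\e)\geq(1-C\e^c)\,n-C\sqrt n.
\end{equation}
\end{theorem}

The set is explicit and consists of $0$ and signed Pauli matrices. Estimate \eqref{eq:main} has the correct form for large $n$, since a proportion of the dimensions that is polynomial in $\e$ can always be saved (Remark \ref{rem:upper}). We do not determine the best exponent $c$.

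Earlier lower bounds for dimension reduction in Schatten classes concentrate on $p=1$. Harrow, Montanaro and Short \cite{HMS15} considered embeddings given by quantum channels. Naor, Pisier and Schechtman \cite{NPS20} showed that distortion $\alpha$ can force a subspace of $\Sch_1$ to have dimension $n^{c/\alpha^2}$, for a universal $c>0$. Their examples are diagonal and involve many scales. The work closest to ours is that of Regev and Vidick \cite{RV20}, who used anticommuting matrices to show that distortion $1+n^{-C}$ in $\Sch_1$ can require matrices of exponential \emph{size}. A bound on the size of the matrices does not bound the dimension of their span from below. For $p\in(1,\infty)$, we know of no earlier polynomial lower bound on the dimension of the span, even for distortion $1+\e$ with fixed $\e$. Bounds proportional to $n$ were known in $\ell_p$ for \emph{linear} embeddings \cite{LMN05,Esk21}.

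\subsection{Method of proof}
A \emph{symmetry} is a self-adjoint unitary matrix. Two symmetries $x,z$ satisfy
\begin{equation}\label{eq:extreme}
xz=zx\ \Longrightarrow\ |x+z|^p+|x-z|^p=2^pI,\qquad\quad xz=-zx\ \Longrightarrow\ |x\pm z|=\sqrt2\,I.
\end{equation}
For $p\neq2$, both situations are equality cases of trace inequalities. We use this to show that an $\e$-isometric embedding $f$ of a suitable set of symmetries comes with unitaries $U_z$ such that $U_zf(x)U_z^*$ is close to $\pm f(x)$ whenever $zxz=\pm x$ (Proposition \ref{prop:rigid}). For $p=1$, the recovery of unitaries and of their anticommutation from distances is due to Regev and Vidick \cite[Propositions 4 and 11]{RV20}. We give an argument for all $p\neq2$ and both signs.

The main observation is that conjugation by $U_z$ is \emph{linear}, although $f$ need not be. Any linear relation among the embedded points thus survives, approximately, many changes of sign. With $O(\sqrt n)$ auxiliary points and boundedly many conjugations, we generate signs with any prescribed order of independence. A duality argument then shows that there are few linear relations (Lemma \ref{lem:dual}). This last step is in the spirit of lower bounds for Kolmogorov widths, in particular Malykhin's theorem \cite{Mal24} that orthonormal systems obeying a Khintchine inequality in the dual of $L_p$ are far in $L_p$ from low-dimensional subspaces.

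\subsection{The trace class}
For $p=1$ the duality argument needs an estimate in the operator norm. We obtain one from random Pauli matrices and the stability of approximate group representations.

\begin{theorem}[Nearly linear dimension in $\Sch_1$]\label{thm:one}
There are universal constants $\e_1,c>0$ such that for every $n\geq2$, some set $\cS$ of at most $n$ symmetries in some $L_1(\M_N)$ satisfies
\begin{equation}
\kk_1(\cS,\e_1)\geq\frac{cn}{(\log n)^2}.
\end{equation}
\end{theorem}

For distortion at most $1+\e_1/2$, this improves the bound of \cite{NPS20} to $n^{1-o(1)}$. The isometry $x\mapsto\frac1{2N}\big((I+x)\oplus(I-x)\big)$ turns $\cS$ into a set of quantum states with the trace norm.

In the terminology of \cite[Definition 4]{Esk21}, with power $1$, the unit ball of $\Sch_p$ admits $\e$-isometric dimension reduction if $\kk_p(\cS,\e)\leq n^{o(1)}$ uniformly over its $n$-point subsets. Theorems \ref{thm:main} and \ref{thm:one}, together with \cite{JL84}, give the following.

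\begin{corollary}
Let $p\in[1,\infty)$. The unit ball of $\Sch_p$ admits $\e$-isometric dimension reduction for every $\e\in(0,1)$ if and only if $p=2$.
\end{corollary}

We do not know whether the logarithms in Theorem \ref{thm:one} are needed. Our results also say nothing about large distortion, since our examples are bi-Lipschitz equivalent to equilateral sets with bounded distortion.

\subsection{Matrix-valued functions}
Functions with values in $\M_m$ lie between the settings of \eqref{eq:esk} and Theorem \ref{thm:main}. The sampling argument of \cite{Esk21} applies to them and spends $m^2$ dimensions on each sample. For $p>2$, no other embedding does substantially better.

\begin{theorem}[Optimality of sampling]\label{thm:matrix}
For every $p\in(2,\infty)$ there are $\e_p,c_p>0$ with the following property. Let $m$ be a power of $2$, $n\geq16m^2$ and $\e\in(0,\e_p]$. Let $k$ be the maximum of $\kk_p(\cS,\e)$ over all probability measures $\mu$ and all sets $\cS\subseteq L_p(\mu;L_p(\M_m))$ of at most $n$ contraction-valued functions. Then
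\begin{equation}
c_p\,m^2\log\Big(\frac n{m^2}\Big)\leq k\leq m^2\Big\lceil\frac{4^p\log n}{\e^{2p}}\Big\rceil.
\end{equation}
In particular, if $n\geq16m^3$ then $k$ has order $m^2\log n$, up to factors depending on $p$ and $\e$.
\end{theorem}


\section{Proof of Theorem \ref{thm:main}}

Fix $p\in[1,\infty)\setminus\{2\}$ and put $q=p/2$. The case $p=1$ is included for use in Section \ref{sec:one}. We always assume that $\e$ is small enough in terms of $p$. This is harmless in \eqref{eq:main}, where $C$ can be increased.

Constants implicit in $\lesssim$ and $O(\cdot)$ depend only on $p$, and \emph{bounded} means $O(1)$. For matrices, $A\approx_sB$ means that $\|A-B\|_s\leq C\e^c$ for some $c,C>0$ depending only on $p$. We use $\approx$ in the same way for scalars. Every chain of such relations below has bounded length, so the constants never depend on the number of points or on the size of the matrices.

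We use H\"older's inequality for Schatten quasi-norms, the bound $\|A+B\|_s^s\leq\|A\|_s^s+\|B\|_s^s$ for $s\leq1$, and two further classical facts. The first is uniform convexity \cite{McC67,BCL94}. If $s\in(1,\infty)$ and $\|A\|_s,\|B\|_s\leq R$, then
\begin{equation}\label{eq:uc}
\|B\|_s^{\max\{2,s\}}\leq C_{s,R}\Big(\frac{\|A+B\|_s^s+\|A-B\|_s^s}2-\|A\|_s^s\Big).
\end{equation}
The second is the square root inequality \cite[Theorem X.1.3]{Bha97},
\begin{equation}\label{eq:sqrt}
\forall\ A,B\geq0,\qquad\|A^{1/2}-B^{1/2}\|_p\leq\|A-B\|_q^{1/2}.
\end{equation}

\subsection{Near equality in trace inequalities}
For positive semidefinite matrices $A,B$ set
\begin{equation}
\Delta(A,B)\eqdef\mathrm{sign}(q-1)\Big(\frac{\tr A^q+\tr B^q}2-\tr\Big(\frac{A+B}2\Big)^q\Big).
\end{equation}

\begin{lemma}\label{lem:convex}
We have $\Delta(A,B)\geq0$. If $\|A\|_q,\|B\|_q$ are bounded and $\Delta(A,B)\approx0$, then $A\approx_qB$.
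\end{lemma}

\begin{proof}
For $q>1$ this is \eqref{eq:uc}. Let $q<1$. We prove that $\|A-B\|_q^2\lesssim\Delta(A,B)$, and by continuity we may take $A,B$ invertible. Put $M=(A+B)/2$ and
$$D(A)=\tr\big(M^q+qM^{q-1}(A-M)-A^q\big).$$
Define $D(B)$ likewise, so that $D(A)+D(B)=2\Delta(A,B)$. Let $A=\sum_j\alpha_jP_j$ and $M=\sum_l\beta_lQ_l$ be the spectral decompositions and let $\theta=1-q/2$. Taylor's formula gives
\begin{equation}
D(A)=\sum_{j,l}\big(\beta_l^q+q\beta_l^{q-1}(\alpha_j-\beta_l)-\alpha_j^q\big)\|P_jQ_l\|_2^2
\geq\frac{q(1-q)}2\sum_{j,l}\frac{(\alpha_j-\beta_l)^2}{(\alpha_j^\theta+\beta_l^\theta)^2}\|P_jQ_l\|_2^2.
\end{equation}
In particular $D(A)\geq0$, and similarly $D(B)\geq0$. The last sum is $\|G\|_2^2$, where
$$G=\sum_{j,l}\frac{\alpha_j-\beta_l}{\alpha_j^\theta+\beta_l^\theta}P_jQ_l\qquad\mbox{satisfies}\qquad A-M=A^\theta G+GM^\theta.$$
Since $\frac1q=\frac\theta q+\frac12$, H\"older's inequality yields $\|A-M\|_q\lesssim(\|A\|_q^\theta+\|M\|_q^\theta)\|G\|_2\lesssim\Delta(A,B)^{1/2}$.
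\end{proof}

The next lemma is a stable form of McCarthy's description \cite{McC67} of equality in Clarkson's inequality.

\begin{lemma}\label{lem:clarkson}
Let $u,w$ be square matrices with $\|u\|_p\approx1$, $\|w\|_p\approx1$ and $\|u+w\|_p^p+\|u-w\|_p^p\approx2^p$. Then
\begin{equation}
u^*u\approx_qw^*w,\qquad uu^*\approx_qww^*\qquad\mbox{and}\qquad u^*w\approx_qw^*u.
\end{equation}
\end{lemma}

\begin{proof}
Let $a=(u+w)/2$, $b=(u-w)/2$ and
$$M_\pm=\begin{pmatrix}a\\ \pm b\end{pmatrix}\begin{pmatrix}a^*&\pm b^*\end{pmatrix}=\begin{pmatrix}aa^*&\pm ab^*\\ \pm ba^*&bb^*\end{pmatrix}.$$
Both matrices have the same nonzero eigenvalues as $a^*a+b^*b=(u^*u+w^*w)/2$, and their average is $aa^*\oplus bb^*$. Hence
$$\Delta(u^*u,w^*w)+\Delta(M_+,M_-)=\mathrm{sign}(q-1)\Big(\frac{\|u\|_p^p+\|w\|_p^p}2-\|a\|_p^p-\|b\|_p^p\Big)\approx0.$$
Both terms on the left are nonnegative, so Lemma \ref{lem:convex} gives $M_+\approx_qM_-$, that is, $ab^*\approx_q0$. The same argument for $u^*,w^*$ gives $a^*b\approx_q0$. The three differences to be estimated are $2(a^*b+b^*a)$, $2(ab^*+ba^*)$ and $2(b^*a-a^*b)$.
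\end{proof}

For $p=1$, the following lemma takes the place of uniform convexity.

\begin{lemma}\label{lem:rect}
Let $p=1$ and let $x_1,\ldots,x_4\in L_1(\M_N)$ be commuting symmetries with $x_1+x_3=x_2+x_4$. Their images $y_1,\ldots,y_4$ under an $O(\e)$-isometric embedding into $(\M_d,\|\cdot\|_1)$ satisfy $y_1+y_3\approx_1y_2+y_4$.
\end{lemma}

\begin{proof}
If $S$ is unitary and $u=U|u|$ with $U$ unitary, then by Cauchy--Schwarz
\begin{equation}\label{eq:align}
\big\|Su-|u|\big\|_1^2\leq\big\|(SU-I)|u|^{1/2}\big\|_2^2\,\|u\|_1=2\big(\|u\|_1-\mathrm{Re}\tr Su\big)\|u\|_1.
\end{equation}
On a common eigenvector, the eigenvalues of $x_1,x_3$ are those of $x_2,x_4$ in some order. Thus $x_2,x_4$ lie metrically between $x_1$ and $x_3$, and $x_1,x_3$ lie metrically between $x_2$ and $x_4$.

Write $y_{ij}=y_i-y_j$ and choose unitaries with $Sy_{13}=|y_{13}|$ and $Ry_{24}=|y_{24}|$. For $j\in\{2,4\}$ we have $\tr Sy_{1j}+\tr Sy_{j3}\approx\|y_{1j}\|_1+\|y_{j3}\|_1$, so \eqref{eq:align} gives
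$$Su\approx_1|u|\quad\mbox{for }u\in\{y_{12},y_{23},y_{14},y_{43}\}.$$
In the same way, $Ru\approx_1|u|$ for $u\in\{y_{21},y_{14},y_{23},y_{34}\}$. Let $v=y_{12}+y_{34}=y_{14}-y_{23}$. The first expression shows that $(S+R)v\approx_10$ and the second that $(S-R)v\approx_10$. Adding these gives $v\approx_10$.
\end{proof}

\subsection{From distances to commutation relations}\label{sec:rigid}
Call a finite set $\cS\subseteq L_p(\M_N)$ \emph{admissible} if it contains $\pm I$ and
\begin{itemize}
\item for $p>1$, it contains $0$ and all its other elements are symmetries;
\item for $p=1$, all its elements are symmetries and $\cS=-\cS$.
\end{itemize}
Let $f$ be an $\e$-isometric embedding of such a set into a $k$-dimensional subspace of $\Sch_p$. Compressing by a projection of large finite rank, we may assume that $f$ takes values in some $\M_d$. We then subtract $(f(I)+f(-I))/2$, multiply on the left by a unitary, and rescale by a factor $1+O(\e)$. The result is an $O(\e)$-isometric embedding, whose image spans at most $k$ dimensions, such that
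\begin{equation}
f(I)=-f(-I)=h,\qquad h\geq0,\qquad\|h\|_p=1.
\end{equation}
We call such an embedding \emph{normalized}. For each symmetry $x\in\cS$, fix a unitary $U_x$ with $f(x)=U_x|f(x)|$, taking $U_I=I$. For matrices of bounded operator norm, we write
$$A\sim B\qquad\mbox{if}\qquad Ah\approx_pBh.$$

\begin{proposition}\label{prop:rigid}
Let $f$ be a normalized embedding of an admissible set $\cS$. Every symmetry $x\in\cS$ satisfies
\begin{equation}\label{eq:polar}
f(x)\approx_pU_xh\approx_phU_x\qquad\mbox{and}\qquad U_x^*\sim U_x.
\end{equation}
If moreover $z$ is a symmetry with $\pm z\in\cS$ and $zx=sxz$ for some $s\in\{-1,1\}$, then
\begin{equation}\label{eq:comm}
U_zU_x\sim sU_xU_z\qquad\mbox{and}\qquad U_zf(x)U_z^*\approx_psf(x).
\end{equation}
\end{proposition}

\begin{proof}
We first check that
\begin{equation}\label{eq:odd}
f(-z)\approx_p-f(z)\qquad\mbox{and}\qquad\|f(x)\|_p\approx1.
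\end{equation}
For $p>1$, apply \eqref{eq:uc} with $A=\frac12(f(z)-f(-z))$ and $B=\frac12(f(z)+f(-z))-f(0)$. The norms of $A$ and $A\pm B$ are all $\approx1$, so $B\approx_p0$. The case $z=I$ gives $f(0)\approx_p0$, and \eqref{eq:odd} follows. For $p=1$, the first relation is Lemma \ref{lem:rect} for $I,z,-I,-z$. It applies to $x$ as well, so $2\|f(x)\|_1\approx\|f(x)-f(-x)\|_1\approx2$.

Write $u=f(x)$, $w=f(z)$, $U=U_x$ and $W=U_z$. By \eqref{eq:odd}, $\|u\pm w\|_p\approx\|x\pm z\|_{L_p}$. Since $x$ commutes with $I$, \eqref{eq:extreme} and Lemma \ref{lem:clarkson} for the pair $u,h$ give $u^*u\approx_qh^2\approx_quu^*$. By \eqref{eq:sqrt}, $|u|\approx_ph\approx_p|u^*|$. As $u=U|u|=|u^*|U$, the first part of \eqref{eq:polar} follows.

Consequently, if $V,V'$ are products of boundedly many of the unitaries $U_x,U_x^*$, then $V'h\approx_phV'$, and so
\begin{equation}\label{eq:rule}
A\sim B\quad\Longrightarrow\quad VAV'\sim VBV'.
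\end{equation}

Next we claim that $u^*w\approx_qsw^*u$. For $s=1$ this is Lemma \ref{lem:clarkson}. For $s=-1$, the matrices $A_\pm=|u\pm w|^2$ satisfy $\tr A_\pm^q\approx2^q$ by \eqref{eq:extreme}. Their average is $u^*u+w^*w\approx_q2h^2$, and $\tr(2h^2)^q=2^q$. Thus $\Delta(A_+,A_-)\approx0$, and Lemma \ref{lem:convex} gives $2(u^*w+w^*u)=A_+-A_-\approx_q0$.

By H\"older's inequality, $u^*w\approx_qU^*hWh\approx_qU^*Wh^2$, and likewise $w^*u\approx_qW^*Uh^2$. Therefore $R=U^*W-sW^*U$ satisfies
$$\|Rh\|_p^2=\|Rh^2R^*\|_q\leq2\|Rh^2\|_q\approx0,$$
that is, $U^*W\sim sW^*U$. Taking $z=I$ completes the proof of \eqref{eq:polar}. For general $z$, \eqref{eq:rule} now gives $UW\sim U^*W\sim sW^*U\sim sWU$. Finally,
$$WuW^*\approx_pWUhW^*\approx_psUWhW^*\approx_psUh\approx_psu.\qedhere$$
\end{proof}

\subsection{Approximate sign changes and linear dependence}
Given vectors $y_1,\ldots,y_\nu$ spanning a $k$-dimensional subspace of a normed space $E$, let $P$ be the orthogonal projection of $\C^\nu$ onto $\{(\psi(y_i))_{i=1}^\nu:\psi\in E^*\}$ and let $Q=I-P$. Then $\tr P=k$ and
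\begin{equation}\label{eq:relations}
\forall\ i\in\{1,\ldots,\nu\},\qquad\sum_{l=1}^\nu P_{il}y_l=y_i\qquad\mbox{and}\qquad\sum_{l=1}^\nu Q_{il}y_l=0.
\end{equation}

\begin{lemma}\label{lem:dual}
Suppose that $\|y_i\|_E\leq2$ for all $i$. On a finite probability space, let $\chi_1,\ldots,\chi_\nu$ be orthonormal random signs and let $T:E\to E$ be a random linear map with $\|Ty_i-\chi_iy_i\|_E\leq\delta\leq\frac14$ for all $i$. Let $\psi_1,\ldots,\psi_\nu$ be functionals of norm at most $1$ such that $\mathrm{Re}\,\psi_i(y_i)\geq\frac12$ and
\begin{equation}\label{eq:khin}
\forall\ \alpha\in\C^\nu,\qquad\E\Big\|\sum_{i=1}^\nu\alpha_i\chi_i\psi_i\Big\|_{E^*}\leq\Lambda\|\alpha\|_{\ell_2}.
\end{equation}
Then $k\geq(1-4\Lambda^2\delta^2)\nu$ and $k\geq\nu/(64\Lambda^2)$.
\end{lemma}

\begin{proof}
Apply $\chi_i\psi_i\circ T$ to the second identity in \eqref{eq:relations}, sum over $i$ and take expectations:
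$$\sum_l\E\Big(\sum_iQ_{il}\chi_i\psi_i\Big)(Ty_l)=0.$$
If $Ty_l$ is replaced by $\chi_ly_l$, the left side becomes $\sum_lQ_{ll}\psi_l(y_l)$, whose real part is at least $(\nu-k)/2$. Since $\sum_i|Q_{il}|^2=Q_{ll}$, estimating the error by \eqref{eq:khin} gives
$$\frac{\nu-k}2\leq\Lambda\delta\sum_l\sqrt{Q_{ll}}\leq\Lambda\delta\sqrt{\nu(\nu-k)}.$$
This is the first bound. The first identity in \eqref{eq:relations} similarly gives
$$\frac\nu4\leq\mathrm{Re}\sum_i\E\,\chi_i\psi_i(Ty_i)=\mathrm{Re}\sum_l\E\Big(\sum_iP_{il}\chi_i\psi_i\Big)(Ty_l)\leq(2+\delta)\Lambda\sqrt{\nu k}.$$
To obtain the stated constant, note that we may assume $4\Lambda^2\delta^2>1-1/(64\Lambda^2)$, as otherwise the first bound suffices, and argue according to the size of $\delta$. The left side above is in fact at least $(\frac12-\delta)\nu$, while replacing $Ty_l$ by $\chi_ly_l$ on the right bounds it by $2k+\Lambda\delta\sqrt{\nu k}$. Hence $\frac14\leq2\kappa^2+\frac14\Lambda\kappa$, where $\kappa=\sqrt{k/\nu}$. Taking a coordinate vector in \eqref{eq:khin} shows that $\Lambda\geq\frac14$, so our assumption gives $\Lambda^2/4>3/4$. If $\kappa<1/(8\Lambda)$, then $2\kappa^2+\frac14\Lambda\kappa<\frac1{16}$, a contradiction.
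\end{proof}

\subsection{Pauli matrices and proof of Theorem \ref{thm:main}}
Let $N=2^L$ and index the standard basis of $\C^N$ by $v\in\F_2^L$. For $a,b\in\F_2^L$, define symmetries by $X^ae_v=e_{v+a}$ and $Z^be_v=(-1)^{b\cdot v}e_v$. Then
\begin{equation}\label{eq:pauli}
X^aX^{a'}=X^{a+a'},\qquad Z^bZ^{b'}=Z^{b+b'},\qquad X^aZ^b=(-1)^{a\cdot b}Z^bX^a.
\end{equation}
The $N^2$ matrices $X^aZ^b$ form an orthonormal basis of $L_2(\M_N)$, and $\Gamma=\{\pm X^aZ^b\}$ is a group. Each $\sigma=X^aZ^b$ determines a character $\chi_\sigma:\Gamma\to\{-1,1\}$ by $g\sigma g^{-1}=\chi_\sigma(g)\sigma$. These characters are distinct, hence orthonormal. The $N(N+1)/2$ matrices $X^aZ^b$ with $a\cdot b=0$ are symmetries, which we call \emph{Pauli symmetries}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $p'=p/(p-1)$ and $t=\lceil p'/2\rceil$. We may assume that $n$ is large in terms of $p$. Choose $r$ with $4^{r-1}<n\leq4^r$, let $L=4tr$, and divide the coordinates of $\F_2^L$ into $4t$ blocks of length $r$. Let $\mathcal X$ be the set of all $X^a$ with $a$ supported in a single block. Then $I\in\mathcal X$ and $|\mathcal X|\leq8t\sqrt n$. Put
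$$\nu=n-1-2|\mathcal X|\geq n-17t\sqrt n.$$

We use the standard construction of signs with limited independence. Take distinct $\lambda_1,\ldots,\lambda_\nu$ in the field $\F_{4^r}$ and regard $b_i=(1,\lambda_i,\ldots,\lambda_i^{2t-1})$ as a vector of $\F_2^L$. By the Vandermonde determinant, any $2t$ of these vectors are linearly independent. So for uniform $a\in\F_2^L$, the signs $\chi_i=(-1)^{a\cdot b_i}$ are uniform and $2t$-wise independent. Our set is
\begin{equation}
\cS=\{0\}\cup\mathcal X\cup(-\mathcal X)\cup\{Z^{b_1},\ldots,Z^{b_\nu}\}.
\end{equation}
It is admissible and has $n$ elements.

Let $f$ be a normalized embedding of $\cS$, and write $y_i=f(Z^{b_i})$ and $U_i=U_{Z^{b_i}}$. Split $a=a_1+\cdots+a_{4t}$ into blocks and let $T$ be conjugation by $U_{X^{a_1}}\cdots U_{X^{a_{4t}}}$. Conjugations by unitaries are isometries, so $4t$ applications of \eqref{eq:comm} give
$$\|Ty_i-\chi_iy_i\|_p\leq\delta,\qquad\mbox{where }\delta\approx0.$$
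Define $\psi_i(y)=\tr(h^{p-1}U_i^*y)$. These functionals have norm $1$, and $\psi_i(y_i)\approx\tr h^p=1$ by \eqref{eq:polar}.

To verify \eqref{eq:khin}, let $Y=\sum_i\alpha_i\chi_iU_i^*$ and $B=h^{p/(2t)}$, so that $\|B\|_{2t}=1$. Since $p-1=p/p'$ and $p'\leq2t$, H\"older's inequality gives $\|h^{p-1}Y\|_{p'}\leq\|BY\|_{2t}$. In the expansion of $\tr(BYY^*B)^t$, each trace involves $2t$ copies of $B$ and some unitaries, so it has modulus at most $1$. Each expectation $\E\chi_{i_1}\cdots\chi_{i_{2t}}$ is $0$ or $1$, and equals its value for independent signs. Therefore, by Khintchine's inequality,
\begin{equation}
\E\|BY\|_{2t}^{2t}\leq\E\Big(\sum_i|\alpha_i|\chi_i\Big)^{2t}\leq(2t)^t\|\alpha\|_{\ell_2}^{2t}.
\end{equation}
Thus \eqref{eq:khin} holds with $\Lambda=\sqrt{2t}$. Lemma \ref{lem:dual} yields $\kk_p(\cS,\e)\geq(1-8t\delta^2)\nu$, which implies \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:upper}
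Let $p\in(1,\infty)$ and $s=\max\{2,p'\}$. Every $n$-point subset $\cS$ of the unit ball of $\Sch_p$ satisfies $\kk_p(\cS,\e)\leq n-\lfloor c_p\e^sn\rfloor$ for some $c_p>0$. Indeed, $\Sch_p$ has Rademacher type $\min\{2,p\}$ \cite{TJ74}. Hence for any $b$ points $x_1,\ldots,x_b$ of the ball there are signs $\eta_i$ such that $v=\frac1b\sum_i\eta_ix_i$ has norm $O(b^{-1/s})$. This is at most $\e/2$ for some $b=O(\e^{-s})$, and the points $x_i-\eta_iv$ are linearly dependent. Apply this to $\lfloor n/b\rfloor$ disjoint groups of points.
\end{remark}


\section{Proof of Theorem \ref{thm:one}}\label{sec:one}

In this section $p=1$, so all constants are universal.

\subsection{A nearly Euclidean family of Pauli symmetries}
Estimates of the following kind, with a higher power of the logarithm, follow from Liu's restricted isometry theorem for Pauli measurements \cite{Liu11}. In our range of parameters there is a short proof. It combines a sample compression argument with the known greedy approximation of density matrices by Gibbs states (see, e.g., \cite{LRS15}).

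\begin{lemma}\label{lem:random}
Let $r\geq2$, $\nu=4^r$ and $N=\nu^4$. There are distinct Pauli symmetries $\sigma_1,\ldots,\sigma_\nu\in\M_N$ such that
\begin{equation}
\forall\ \alpha\in\C^\nu,\qquad\Big\|\sum_{i=1}^\nu\alpha_i\sigma_i\Big\|_\infty\lesssim r\|\alpha\|_{\ell_2}.
\end{equation}
\end{lemma}

\begin{proof}
Choose the $\sigma_i$ independently and uniformly. For self-adjoint $H$ put $\rho_H=e^H/\tr e^H$. Fix $\gamma\in\{2^{-1},\ldots,2^{-r}\}$ and let $J=\lceil2\gamma^{-2}\log N\rceil$.

We claim that for every density matrix $\rho$ there is a sum $H$ of at most $J$ terms $\pm\gamma\sigma_i$ with
\begin{equation}\label{eq:gibbs}
\forall\ i\in\{1,\ldots,\nu\},\qquad|\tr((\rho-\rho_H)\sigma_i)|\leq\gamma.
\end{equation}
Start from $H=0$. As long as some $\sigma=\pm\sigma_i$ has $\tr((\rho-\rho_H)\sigma)>\gamma$, replace $H$ by $H+\gamma\sigma$. The Golden--Thompson inequality $\tr e^{A+B}\leq\tr(e^Ae^B)$ and Hoeffding's lemma give
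$$\log\tr e^{H+\gamma\sigma}-\log\tr e^H\leq\log\tr(\rho_He^{\gamma\sigma})\leq\gamma\tr(\rho_H\sigma)+\gamma^2/2.$$
So each step decreases $\log\tr e^H-\tr(\rho H)$ by at least $\gamma^2/2$. This quantity starts at $\log N$ and is nonnegative, which proves the claim.

There are at most $(3\nu)^J$ lists of at most $J$ signed indices. Fix one, and condition on the $\sigma_i$ whose indices occur in it. This determines the corresponding $H$. By Parseval's identity, $\sum_{a,b}|\tr(\rho_HX^aZ^b)|^2=N\tr\rho_H^2\leq N$. Thus each unlisted index satisfies $|\tr(\rho_H\sigma_i)|\geq\gamma$ with probability at most $2/(N\gamma^2)\leq2\nu^{-3}$, independently of the others. The probability that at least $J$ of them do so is at most $(2\nu^{-2})^J$. Summing over all lists and all $\gamma$ gives at most $6r/\nu\leq3/4$. Two of the $\sigma_i$ coincide with probability at most $\nu^2/N^2$. We can therefore fix a choice for which none of these events occurs.

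By \eqref{eq:gibbs}, for every $\rho$ and each of our $r$ values of $\gamma$, at most $2J\lesssim r\gamma^{-2}$ indices satisfy $|\tr(\rho\sigma_i)|\geq2\gamma$. The indices with $|\tr(\rho\sigma_i)|<2^{1-r}$ contribute at most $4$ to $\sum_i|\tr(\rho\sigma_i)|^2$. Summing over dyadic ranges, we find that this sum is $O(r^2)$. For real $\alpha$ the lemma follows from Cauchy--Schwarz and the identity $\|A\|_\infty=\sup_\rho|\tr(\rho A)|$ for self-adjoint $A$. For complex $\alpha$, separate real and imaginary parts.
\end{proof}

\subsection{Products and proof of Theorem \ref{thm:one}}
To transfer Lemma \ref{lem:random} to the target of an embedding, we make the metric record multiplication as well as commutation. For commuting symmetries $x,z$, let
$$x\vee z=\tfrac12(I+x+z-xz)\qquad\mbox{and}\qquad x\wedge z=\tfrac12(-I+x+z+xz).$$
These are the maximum and minimum of $x,z$ in a common eigenbasis, so they are symmetries. Put $\mathcal G(x,z)=\{x,z,xz,x\vee z,x\wedge z\}$.

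\begin{lemma}\label{lem:product}
If an admissible set contains $\mathcal G(x,z)$, then every normalized embedding of it satisfies $U_{xz}\sim U_xU_z$.
\end{lemma}

\begin{proof}
We have $x+z=(x\wedge z)+(x\vee z)$ and $xz+(x\vee z)=I+(x\wedge z)$. Write $A=U_{x\wedge z}$ and $B=U_{x\vee z}$. Lemma \ref{lem:rect} and \eqref{eq:polar} give
$$U_x+U_z\sim A+B\qquad\mbox{and}\qquad U_{xz}-I\sim A-B.$$
By \eqref{eq:rule} both relations may be squared, and by \eqref{eq:polar} each unitary involved has square $\sim I$. We obtain $U_xU_z+U_zU_x\sim AB+BA\sim2U_{xz}$. Now use \eqref{eq:comm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
We may assume that $n$ is large. Let $r$ be maximal with $310\cdot4^r\leq n$, and take $\nu$, $N=2^{8r}$ and $\sigma_1,\ldots,\sigma_\nu$ from Lemma \ref{lem:random}. Divide the coordinates of $\F_2^{8r}$ into $8$ blocks of length $r$, and write $a=a_1+\cdots+a_8$ accordingly. Each $\sigma_i=X^aZ^b$ is obtained from its $16$ block factors by $15$ multiplications of commuting symmetries: seven for $X^a$, seven for $Z^b$, and one for their product.

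Let $\cS$ consist of the sets $\pm\mathcal G(x,z)$ for the $15\nu$ pairs used in these multiplications, and for the pairs $(X^a,X^{a'})$ and $(Z^a,Z^{a'})$ with $a,a'$ supported in the same block. There are at most $16\nu$ pairs of the second kind. Thus $\cS$ is admissible and $|\cS|\leq310\nu\leq n$.

Let $f:\cS\to\M_d$ be a normalized embedding and put $y_i=f(\sigma_i)$. Define a unitary-valued function on $\Gamma$ by
\begin{equation}
\varphi(\pm X^aZ^b)=\pm U_{X^{a_1}}\cdots U_{X^{a_8}}U_{Z^{b_1}}\cdots U_{Z^{b_8}}.
\end{equation}
A product of two such words is brought to this form by boundedly many exchanges of adjacent factors and $16$ multiplications within a block. So \eqref{eq:comm}, \eqref{eq:rule} and Lemma \ref{lem:product} give, uniformly in $g,g'\in\Gamma$ and $i$,
\begin{equation}\label{eq:approxrep}
\varphi(gg')\sim\varphi(g)\varphi(g')\qquad\mbox{and}\qquad\varphi(\sigma_i)\sim U_{\sigma_i}.
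\end{equation}

We now average, as in the stability theory of approximate representations \cite{GH17,DOT19} (see \cite{NV17} for its use with the Pauli group). With $g$ uniform in $\Gamma$, let
$$\Phi_i=\E\big[\varphi(g)^*\varphi(g\sigma_i)\big].$$
Then $\|\Phi_i\|_\infty\leq1$, and $\Phi_i\sim U_{\sigma_i}$ by \eqref{eq:approxrep}.

Let $\mathcal H\subseteq L_2(\Gamma)$ be the space of functions with $F(-g)=-F(g)$, and let $(R_iF)(g)=F(g\sigma_i)$. The map sending $A\in\M_N$ to the function $g\mapsto\tr(gA)$ is a multiple of a unitary from $L_2(\M_N)$ onto $\mathcal H$. It identifies $R_i$ with left multiplication by $\sigma_i$. Moreover, $(V\xi)(g)=\varphi(g)\xi$ defines an isometry $V:\C^d\to\mathcal H\otimes\C^d$, and $\Phi_i=V^*(R_i\otimes I)V$. Hence
\begin{equation}\label{eq:transfer}
\forall\ \alpha\in\C^\nu,\qquad\Big\|\sum_i\alpha_i\Phi_i\Big\|_\infty\leq\Big\|\sum_i\alpha_i\sigma_i\Big\|_\infty\lesssim r\|\alpha\|_{\ell_2}.
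\end{equation}

Apply Lemma \ref{lem:dual} with $\psi_i(y)=\tr(\Phi_iy)$, $\chi_i=\chi_{\sigma_i}(g)$ and $Ty=\varphi(g)y\varphi(g)^*$. By \eqref{eq:comm}, $Ty_i\approx_1\chi_iy_i$. By \eqref{eq:polar} and \eqref{eq:rule},
$$\psi_i(y_i)\approx\tr(\Phi_iU_{\sigma_i}h)\approx\tr(U_{\sigma_i}^2h)\approx1.$$
Finally, \eqref{eq:transfer} gives \eqref{eq:khin} with $\Lambda\lesssim r$. All hypotheses of the lemma therefore hold once $\e$ is below a universal constant. Its second conclusion yields $\kk_1(\cS,\e)\gtrsim\nu/r^2\gtrsim n/(\log n)^2$.
\end{proof}


\section{Proof of Theorem \ref{thm:matrix}}

The upper bound is the sampling argument of \cite{Esk21}. For the lower bound, sign changes separate about $m^2/2$ equilateral sets, each of which needs its own logarithmic number of dimensions.

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
Sample $\omega_1,\ldots,\omega_d$ independently from $\mu$, where $d=\lceil4^p\e^{-2p}\log n\rceil$, and map $x\in\cS$ to $(dm)^{-1/p}\bigoplus_jx(\omega_j)$. The random variables $\|x(\omega_j)-x'(\omega_j)\|_{L_p}^p$ lie in $[0,2^p]$. By Hoeffding's inequality, the $p$-th power of a given distance changes by more than $\e^p$ with probability at most $2/n^2$. A union bound gives an $\e$-isometric embedding into a space of dimension $dm^2$.

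For the lower bound, let $D=\lfloor n/(2m^2)\rfloor$ and let $w_1,\ldots,w_D$ be distinct nonconstant Walsh functions on a discrete cube with uniform measure $\mu$. Let $\cS$ consist of the constant functions $0,\pm X^a,\pm Z^b$ with values in $\M_m$, and of the functions $w_j\sigma$, where $\sigma$ runs over the $M=m(m+1)/2$ Pauli symmetries in $\M_m$. Then $|\cS|\leq1+4m+DM\leq n$. Viewed as a set of block diagonal matrices, $\cS$ is admissible.

Take a normalized embedding $f$. For $l=(\sigma,j)$, write $y_l=f(w_j\sigma)$, $U_l=U_{w_j\sigma}$ and $\xi_l=U_lh^{p/2}$. The $\xi_l$ are unit vectors of $\Sch_2$. Let $k'$ be the dimension of the span of the $y_l$, and let $Q$ be as in \eqref{eq:relations}.

For uniform $a,b$, let $T$ be conjugation by $U_{X^a}U_{Z^b}$ and put $\chi_l=\chi_\sigma(X^aZ^b)$. Since $p>2$, the map $y\mapsto yh^{p/2-1}$ is a contraction from $\|\cdot\|_p$ to $\|\cdot\|_2$. Proposition \ref{prop:rigid} therefore gives
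$$\big\|(Ty_l)h^{p/2-1}-\chi_l\xi_l\big\|_2\leq\delta,\qquad\mbox{where }\delta\approx0.$$
The projection $Q$ annihilates the family $((Ty_l)h^{p/2-1})_l$, so $\sum_i\|\sum_lQ_{il}\chi_l\xi_l\|_2^2\leq\delta^2MD$. Let $Q_\sigma$ be the principal $D\times D$ submatrix of $Q$ corresponding to $\sigma$, and let $\Xi_\sigma$ be the matrix with rows $\xi_{(\sigma,j)}$, written as vectors. Taking expectations and using orthonormality of the characters, we get
\begin{equation}
\sum_\sigma\tr(\Xi_\sigma^*Q_\sigma\Xi_\sigma)\leq\delta^2MD,\qquad\mbox{while}\qquad\sum_\sigma\tr(I-Q_\sigma)=k'.
\end{equation}
Let $\Pi_\sigma$ be the spectral projection of $Q_\sigma$ for $[0,\frac12)$ and let $k_\sigma$ be its rank. Then
$$\sum_\sigma k_\sigma\leq2k'\qquad\mbox{and}\qquad\sum_\sigma\|\Xi_\sigma-\Pi_\sigma\Xi_\sigma\|_2^2\leq2\delta^2MD.$$
By Markov's inequality, some $\sigma$ satisfies both $k_\sigma\leq6k'/M$ and $\|\Xi_\sigma-\Pi_\sigma\Xi_\sigma\|_2^2\leq6\delta^2D$. For this $\sigma$, at least $D/2$ of the vectors $\xi_{(\sigma,j)}$ lie within $4\delta$ of a subspace of dimension at most $k_\sigma$.

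These vectors are well separated. Indeed, let $l=(\sigma,j)$ and $l'=(\sigma,j')$ be distinct and put $R=U_l-U_{l'}$. Then $\|Rh\|_p\approx2^{1-1/p}$, so $\|Rh\|_p\geq1$ for small $\e$. The Araki--Lieb--Thirring inequality \cite{Ara90} states that $\tr(BAB)^q\leq\tr(B^qA^qB^q)$ for $A,B\geq0$ and $q\geq1$. It gives
$$1\leq\tr(h|R|^2h)^{p/2}\leq\tr(h^{p/2}|R|^ph^{p/2})\leq2^{p-2}\|\xi_l-\xi_{l'}\|_2^2.$$
Once $8\delta\leq2^{-p/2}$, projecting onto the subspace produces at least $D/2$ points in the unit ball of $\C^{k_\sigma}$ at mutual distances at least $2^{-p/2}$. Comparing volumes, $D/2\leq(1+2^{1+p/2})^{2k_\sigma}$. Since $n\geq16m^2$, we conclude that
$$k'\geq\frac{Mk_\sigma}6\gtrsim m^2\log(D/2)\gtrsim m^2\log(n/m^2).\qedhere$$
\end{proof}


\begin{thebibliography}{LMN05}

\bibitem[Ara90]{Ara90} H.~Araki. On an inequality of Lieb and Thirring. \emph{Lett. Math. Phys.} 19, 1990.

\bibitem[BC05]{BC05} B.~Brinkman and M.~Charikar. On the impossibility of dimension reduction in $\ell_1$. \emph{J. ACM} 52, 2005.

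\bibitem[BCL94]{BCL94} K.~Ball, E.~Carlen and E.~Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115, 1994.

\bibitem[BG16]{BG16} Y.~Bartal and L.-A.~Gottlieb. Dimension reduction techniques for $\ell_p$ ($1\leq p\leq2$), with applications. SoCG 2016. arXiv:1408.1789.

\bibitem[Bha97]{Bha97} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[DOT19]{DOT19} M.~De~Chiffre, N.~Ozawa and A.~Thom. Operator algebraic approach to inverse and stability theorems for amenable groups. \emph{Mathematika} 65, 2019.

\bibitem[Esk21]{Esk21} A.~Eskenazis. $\e$-isometric dimension reduction for incompressible subsets of $\ell_p$. arXiv:2109.06602, 2021.

\bibitem[GH17]{GH17} W.~T.~Gowers and O.~Hatami. Inverse and stability theorems for approximate representations of finite groups. \emph{Sb. Math.} 208, 2017.

\bibitem[HMS15]{HMS15} A.~Harrow, A.~Montanaro and A.~Short. Limitations on quantum dimensionality reduction. \emph{Int. J. Quantum Inf.} 13, 2015. arXiv:1012.2262.

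\bibitem[JL84]{JL84} W.~B.~Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 1984.

\bibitem[Liu11]{Liu11} Y.-K.~Liu. Universal low-rank matrix recovery from Pauli measurements. NIPS 2011.

\bibitem[LMN05]{LMN05} J.~R.~Lee, M.~Mendel and A.~Naor. Metric structures in $L_1$: dimension, snowflakes, and average distortion. \emph{European J. Combin.} 26, 2005.

\bibitem[LRS15]{LRS15} J.~R.~Lee, P.~Raghavendra and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC 2015.

\bibitem[Mal24]{Mal24} Yu.~Malykhin. Widths and rigidity. \emph{Sb. Math.} 215, 2024.

\bibitem[McC67]{McC67} C.~A.~McCarthy. $c_p$. \emph{Israel J. Math.} 5, 1967.

\bibitem[Nao18]{Nao18} A.~Naor. Metric dimension reduction: a snapshot of the Ribe program. \emph{Proc. ICM}, 2018.

\bibitem[NPS20]{NPS20} A.~Naor, G.~Pisier and G.~Schechtman. Impossibility of dimension reduction in the nuclear norm. \emph{Discrete Comput. Geom.} 63, 2020. arXiv:1710.08896.

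\bibitem[NR26]{NR26} A.~Naor and K.~Ren. A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction. arXiv:2609.01079, 2026.

\bibitem[NV17]{NV17} A.~Natarajan and T.~Vidick. A quantum linearity test for robustly verifying entanglement. STOC 2017.

\bibitem[Ope26]{Ope26} OpenAI. Subpolynomial dimension reduction in $L_p$. Preprint, github.com/openai/math, 2026.

\bibitem[RV20]{RV20} O.~Regev and T.~Vidick. Bounds on dimension reduction in the nuclear norm. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2020. arXiv:1901.09480.

\bibitem[TJ74]{TJ74} N.~Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$ ($1\leq p<\infty$). \emph{Studia Math.} 50, 1974.

\end{thebibliography}

\end{document}
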